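\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\step}[2]{\par\smallskip\noindent\emph{Step #1: #2.}\ }
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of convergence of annealed SMC]{A short proof of the
convergence of annealed Sequential Monte Carlo for multimodal distributions
on~$\mathbb{R}^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
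\subjclass{Primary: 60J22, Secondary: 65C05, 65C40, 60J60.}
\keywords{Sequential Monte Carlo, annealing, multimodal distributions,
Langevin dynamics, equipartition of energy.}

\begin{document}

\begin{abstract}
Han proved that annealed sequential Monte Carlo samples a low temperature
double-well Gibbs measure on~$\R^d$ at a cost polynomial in the inverse
temperature. We give a short proof of this theorem that uses no eigenfunctions
and no low temperature mixing estimate, either between the wells or inside them.
They are replaced by a one-sided form of equipartition of energy: after a fixed
time, a Langevin particle at temperature~$\eps$ has mean energy at least about
$d\eps/2$, wherever it started. The proof allows any number of wells, needs no
hypothesis on their masses or on the saddles, and lowers the power of the
inverse temperature in the cost to any number larger than two.
\end{abstract}

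\maketitle

\section{Introduction}

We give a short proof of the main theorem of Han~\cite{Han25}, which bounds the
time complexity of Annealed Sequential Monte Carlo (ASMC) on~$\R^d$ by a power of
the inverse temperature that does not depend on~$d$. The argument yields the same
conclusion under fewer hypotheses, with fewer particles and a shorter running
time.

Section~\ref{s:informal} describes the algorithm, the result and the idea of the
proof, and Section~\ref{s:related} discusses earlier work. The precise statements
are in Section~\ref{s:main}.

\subsection{Informal statement of the main results}\label{s:informal}
The Gibbs distribution of an energy $U\colon\R^d\to\R$ at temperature $\eps>0$ has
density
\[
  \pi_\eps(x)=\frac{e^{-U(x)/\eps}}{Z_\eps},
  \qquad Z_\eps=\int_{\R^d}e^{-U(y)/\eps}\,dy .
\]
It is stationary for the overdamped Langevin equation
\begin{equation}\label{e:langevin}
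  dY_{\eps,t}=-\nabla U(Y_{\eps,t})\,dt+\sqrt{2\eps}\,dW_t ,
\end{equation}
driven by a standard Brownian motion~$W$. If $U$ has several wells, this diffusion
needs a time exponential in $1/\eps$ to equilibrate. ASMC reaches a low target
temperature~$\eta$ by cooling a population of particles in stages.

\begin{algo}[ASMC, as in \cite{HIS25,Han25}]\label{a:asmc}
The input consists of $M\ge2$ temperatures $\eta_1>\dots>\eta_M=\eta$ whose
reciprocals are equally spaced, a time $T>0$, and points
$y_1^1,\dots,y_1^N\in\R^d$. For $k=1,\dots,M$ do the following.
\begin{enumerate}
\item \emph{Langevin step.} Independently for each $i$, run~\eqref{e:langevin}
with $\eps=\eta_k$ from $y_k^i$ for time $T$, and call the endpoint $x_k^i$.
\item \emph{Resampling step.} If $k<M$, draw $y_{k+1}^1,\dots,y_{k+1}^N$
independently from the list $x_k^1,\dots,x_k^N$, choosing the $j$-th entry with
probability proportional to $\exp(-(1/\eta_{k+1}-1/\eta_k)U(x_k^j))$.
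\end{enumerate}
The output is $(x^1,\dots,x^N)=(x_M^1,\dots,x_M^N)$.
\end{algo}

The following is an informal version of Theorem~\ref{t:main}.

\begin{theorem}\label{t:informal}
Let $U$ be a confining energy with bounded Laplacian and nondegenerate global
minima, and let $\alpha\in(0,1]$. With parameters of order
\[
  M\approx\frac1\eta,\qquad
  N\approx\frac{1}{\eta^{1+\alpha}\delta^2}\log\frac2\theta,\qquad
  T\approx\frac1{\eta^{\alpha}\delta^2},
\]
Algorithm~\ref{a:asmc} estimates the $\pi_\eta$-mean of a bounded function $h$ to
within $\delta(\sup h-\inf h)$, with probability at least $1-\theta$.
\end{theorem}

For fixed $\delta$ and $\theta$, the total simulation time $MNT$ is thus of order
$\eta^{-2-2\alpha}$. The order stated in~\cite{Han25} for two wells of equal depth
is $\eta^{-7}$.

The proof in~\cite{Han25} follows the imbalance of mass between the wells from
one level to the next. It uses the spectral theory of~\eqref{e:langevin} as
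$\eps\to0$, pointwise bounds on the second eigenfunction, a comparison of
eigenfunctions at consecutive temperatures, and a Nash estimate on the transition
kernel. Levels above a critical temperature are handled by a separate coupling
argument.

We do not follow the mass in the wells. A classical martingale shows that the
algorithm is accurate provided the first level mixes and no particle, wherever it
is placed, can expect much more weight than a particle in equilibrium. Large
weight means low energy, so the second condition only asks for a \emph{lower}
bound on the expected energy. Normalize $\min U=0$. In equilibrium the mean energy
is then about $d\eps/2$, whatever the shapes of the wells. A particle that starts
within $O(\sqrt\eps)$ of a global minimum moves like an Ornstein--Uhlenbeck
process, and in a fixed time it acquires almost this much energy, or more. A
particle that starts anywhere else still has energy much larger than~$\eps$ at
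that time. This includes particles near a saddle, in a shallow well, or far out
in~$\R^d$. So the positions that obstruct mixing cause no difficulty for the
inequality we need.

As in~\cite{Han25}, the diffusion is assumed to be simulated exactly, and the
dependence of the constants on $U$ and $d$ is not explicit.

\subsection*{Plan of the paper}
Section~\ref{s:main} states Theorem~\ref{t:main} and deduces Han's theorem from it.
Section~\ref{s:proof} reduces Theorem~\ref{t:main} to three independent lemmas,
which are proved in Sections~\ref{s:particle}, \ref{s:weight} and~\ref{s:first}.

\subsection{Related work}\label{s:related}
Error bounds for sequential Monte Carlo on multimodal targets, under hypotheses of
mixing within the modes, appear in \cite{Sch12b,PJT19,MS24,LSG24}. Han, Iyer and
Slep\v{c}ev~\cite{HIS25} analyzed Algorithm~\ref{a:asmc} on the torus by spectral
methods. Han~\cite{Han25} treated $\R^d$ by combining those methods with the
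coupling of Marion, Mathews and Schmidler~\cite{MMS23}.

The work closest to our approach is that of Agarwal, Iyer, Jameson, Son and
Wimmer~\cite{AIJ26} on annealed importance sampling, where there is no resampling
and the particles are independent. They control the error by the product
$\prod_k\|P_kr_k^2\|_\infty$, in the notation of Section~\ref{s:proof}. Our
quantity $A$ in~\eqref{e:A} is the first moment version of theirs. They bound
their product on the torus by spectral estimates, obtaining a cost of order
$\eta^{-2}$, and they suggest that other techniques might also bound it.
Son~\cite{Son26} extended their result to $\R^d$ and to several wells, using
weighted bounds on the eigenfunctions and a count of the eigenvalues.

Our tools are classical. The martingale of Section~\ref{s:particle} is the one
attached to the unnormalized Feynman--Kac particle measure; see \cite{DMM00,DM04}
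and \cite[Section~2.4]{Sch12a}. Deducing error bounds from the stability of the
Feynman--Kac semigroup is a well-established method \cite{DM04,Sch12a,GDM17}.
Section~\ref{s:weight} uses the Gaussian approximation of a diffusion with small
noise \cite[Chapter~2]{FW12}, and Section~\ref{s:first} uses a path argument of the
type in~\cite{HKS89}. We prove the versions that we need. What we believe to be new
is the observation that a lower bound on the energy (Lemma~\ref{l:weight}) already
gives the required stability.

\section{Main Result}\label{s:main}

We make one assumption on the energy and one on the initial points.

\begin{assumption}\label{a:U}
The energy $U$ belongs to $C^2(\R^d)$ and is normalized by $\min U=0$. Its Hessian
is positive definite at each point of $S=\{U=0\}$. For some constant $c$,
\[
  |\Delta U|\le c\qquad\text{and}\qquad\liminf_{|x|\to\infty}|\nabla U(x)|>0 .
\]
\end{assumption}

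\begin{assumption}\label{a:ini}
There is a constant $C_\ini$, not depending on $N$, such that $U(y_1^i)\le C_\ini$
for all $i$.
\end{assumption}

We treat the initial points as deterministic; if they are random, condition on
them. Test functions are Borel, and $\|h\|_\osc=\sup h-\inf h$. We exclude constant
test functions, for which the error is zero.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:U} and~\ref{a:ini} hold, and fix $\eta_1,\nu>0$ and
$\alpha\in(0,1]$. There are constants $C_N=C_N(\alpha,\nu,\eta_1,U)$ and
$C_T=C_T(\alpha,\nu,\eta_1,U,C_\ini)$ with the following property. Let
$\eta\in(0,\eta_1)$, $\delta>0$, $\theta\in(0,1)$, and run Algorithm~\ref{a:asmc}
with
\begin{equation}\label{e:MNT}
  M\ge\frac1{\nu\eta},\qquad
  N\ge\frac{C_NM}{\eta^{\alpha}\delta^2}\log\frac2\theta,\qquad
  T\ge\frac{C_T}{\eta^{\alpha}\delta^2}.
\end{equation}
Then every bounded nonconstant $h$ satisfies
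\begin{equation}\label{e:error}
  \Prob\biggl(\Bigl|\frac1N\sum_{i=1}^Nh(x^i)-\int h\,\pi_\eta\,dx\Bigr|
  <\|h\|_\osc\,\delta\biggr)\ge1-\theta .
\end{equation}
\end{theorem}

Since \eqref{e:error} is trivial for $\delta>1$, we assume $\delta\le1$ from now on.

The hypotheses of~\cite{Han25} include Assumptions~\ref{a:U} and~\ref{a:ini}. They
require in addition that $U$ is a $C^6$ Morse function with exactly two local
minima, that the lowest saddle between these is unique, and that the mass of each
well is bounded below. The theorem there involves the ratio $\hat\gamma_r$ of the
saddle height to the energy barrier. We only use that $\hat\gamma_r\ge1$.

\begin{corollary}[{\cite[Theorem~2.5]{Han25}}]\label{c:han}
Let Assumptions~\ref{a:U} and~\ref{a:ini} hold, and fix $\eta_1,\nu,\alpha>0$ and
$\hat\gamma_r\ge1$. There are constants $C_N'=C_N'(\nu,\eta_1,U)$ and
$C_T'=C_T'(\nu,\eta_1,U,C_\ini)$ such that \eqref{e:error} holds whenever
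\begin{gather*}
  M\ge\Bigl\lceil\frac1{\nu\eta}\Bigr\rceil,\qquad
  N\ge\frac{C_N'M^2}{\delta^2}\log\frac M\theta,\\
  T\ge C_T'\biggl(\Bigl(\frac{MN}\theta\Bigr)^{\hat\gamma_r(1+\alpha)}
  \Bigl(\log N+\log\frac M\theta\Bigr)+\log\frac1\delta+\frac1\eta\biggr).
\end{gather*}
\end{corollary}

\begin{proof}
Let $C_N,C_T$ be the constants of Theorem~\ref{t:main} for the exponent $1$, and
put $C_N'=\max\{\nu C_N,2\}$ and $C_T'=\nu C_T$. Since $\nu M\ge1/\eta$ and $M\ge2$,
the condition on $N$ in~\eqref{e:MNT} holds with exponent $1$. Moreover
$N\ge3/\delta^2$, so $\log N\ge1$ and $T\ge C_T'MN\ge C_T/(\eta\delta^2)$.
\end{proof}

The number of wells plays no role, so the corollary also covers the multi-well
statement whose proof is sketched in \cite[Section~3.3]{Han25}.

\section{Proof of the Main Result}\label{s:proof}

\subsection{Notation and convention}
As in~\cite{Han25} we take $\eta_1=1$. This is achieved by dividing $U$, $C_\ini$
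and all temperatures by $\eta_1$, and multiplying time and $\nu$ by $\eta_1$. The
letter $C$ denotes positive constants that do not depend on
$\eta,\delta,\theta,M,N,T$. We write $\mu(f)=\int f\,d\mu$ and
$\|f\|_\infty=\sup|f|$, and we identify $\pi_\eps$ with its density.

We record two consequences of Assumption~\ref{a:U}. Choose $R,c_0>0$ such that
$|\nabla U|\ge c_0$ outside the ball $B(0,R)$. There, steepest descent at unit speed
lowers $U$ at rate at least $c_0$. Since $U\ge0$, the descent from $x$ reaches the
closed ball within length $U(x)/c_0$. Continuing along a segment to the origin, we
find that
\begin{equation}\label{e:path}
  \begin{gathered}
  \text{each $x$ is joined to $0$ by a path of length at most $C(1+U(x))$}\\
  \text{on which $U\le U(x)+C$.}
  \end{gathered}
\end{equation}
In particular $|x|\le C(1+U(x))$, so $U$ has compact sublevel sets and
$Z_\eps<\infty$ for all $\eps>0$. The set $S$ is compact and discrete, hence finite,
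and Taylor's formula at its points gives
\begin{equation}\label{e:quadratic}
  \min\{\dist(x,S)^2,1\}\le C\,U(x).
\end{equation}

Let $P_{\eps,t}f(x)=\E(f(Y_{\eps,t})\mid Y_{\eps,0}=x)$. We use the following
textbook facts at a fixed temperature (see \cite{Roy07,BGL14}). Solutions
of~\eqref{e:langevin} do not explode, because $U$ has compact sublevel sets and
$\eps\Delta U-|\nabla U|^2\le\eps c$. The semigroup $P_{\eps,t}$ preserves
$\pi_\eps$ and is self-adjoint on $L^2(\pi_\eps)$, with Dirichlet form
$\eps\,\pi_\eps(|\nabla f|^2)$. For bounded $f$, the function $v=P_{\eps,t}f$ is a
classical solution of $\partial_tv=\eps\Delta v-\nabla U\cdot\nabla v$ for $t>0$.

\subsection{Proof of Theorem~\ref{t:main}}
The schedule is
\[
  \frac1{\eta_k}=1+(k-1)s,\qquad\text{where}\quad
  s=\frac{1/\eta-1}{M-1}\le\frac2{M\eta}\le2\nu .
\]
Write $P_k=P_{\eta_k,T}$ for the kernel at level $k$, and for $k<M$ let
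\[
  r_k=\frac{\pi_{\eta_{k+1}}}{\pi_{\eta_k}}
  =\frac{Z_{\eta_k}}{Z_{\eta_{k+1}}}\,e^{-sU}
\]
be the normalized resampling weight. The error is governed by the two numbers
\begin{equation}\label{e:A}
  A=\prod_{k=1}^{M-1}\|P_kr_k\|_\infty
  \qquad\text{and}\qquad
  C_r=\max_{k<M}\|r_k\|_\infty .
\end{equation}
Since $\pi_{\eta_k}(P_kr_k)=\pi_{\eta_k}(r_k)=1$, both $C_r$ and each factor of $A$
are at least~$1$.

The first lemma uses nothing about the kernels except that $P_k$ preserves
$\pi_{\eta_k}$.

\begin{lemma}[Particle error]\label{l:particle}
Let $\delta\in(0,1]$. Suppose that for all $i$ and all bounded~$f$,
\begin{equation}\label{e:bias}
  |P_1f(y_1^i)-\pi_1(f)|\le\frac{\delta}{4AC_r}\|f\|_\infty .
\end{equation}
Then for every bounded nonconstant $h$,
\[
  \Prob\biggl(\Bigl|\frac1N\sum_{i=1}^Nh(x^i)-\pi_\eta(h)\Bigr|
  \ge\|h\|_\osc\,\delta\biggr)
  \le3\exp\Bigl(-\frac{N\delta^2}{250A^2C_r^2M}\Bigr).
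\]
\end{lemma}

The trivial estimate $e^{-sU}\le1$ gives $A\le Z_1/Z_\eta$, which is of order
$\eta^{-d/2}$. The second lemma removes the dimension from this exponent. It is the
only information about the dynamics at low temperature that we use.

\begin{lemma}[Expected weight]\label{l:weight}
There are $\tau,\eps_0>0$, depending only on $\alpha,\nu,U$, such that for all
$\eps\le\eps_0$, $t\ge\tau$ and $s\in[0,2\nu]$,
\[
  \|P_{\eps,t}\,e^{-sU}\|_\infty\le1-\frac{d-\alpha}2\,s\eps .
\]
\end{lemma}

The third lemma concerns only the fixed temperature $\eta_1=1$.

\begin{lemma}[Mixing at the first level]\label{l:first}
There is $C_0=C_0(U,C_\ini)$ such that for all $t\ge2$, all bounded $f$, and all $y$
with $U(y)\le C_\ini$,
\[
  |P_{1,t}f(y)-\pi_1(f)|\le\frac{C_0}{\sqrt t}\|f\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We take $C_T\ge\max\{\tau,2\}$, so that $T\ge\max\{\tau,2\}$. In this proof $C$
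depends only on $\alpha,\nu,U$.

\step{1}{Bound on $C_r$}
We have $\|r_k\|_\infty=Z_{\eta_k}/Z_{\eta_{k+1}}$. The function
$\beta\mapsto\log Z_{1/\beta}$ is decreasing, and it is convex by H\"older's
inequality. Hence this ratio is largest at $k=1$, and
$C_r\le Z_1/Z_{1/(1+2\nu)}\le C$.

\step{2}{Bound on $A$}
The sum $\sum_{k<M}s\eta_k$ is an upper Riemann sum for
$\int_1^{1/\eta}d\beta/\beta=\log(1/\eta)$. At most $1+1/(s\eps_0)$ of its terms
have $\eta_k>\eps_0$, and each term is at most $s$. Therefore
\[
  \sum_{k<M,\ \eta_k\le\eps_0}s\eta_k\ge\log\frac1\eta-2\nu-\frac1{\eps_0}.
\]
Use Lemma~\ref{l:weight} and $1-a\le e^{-a}$ at the levels with $\eta_k\le\eps_0$,
and $e^{-sU}\le1$ at the others. Since $d-\alpha\ge0$, this gives
\[
  A=\frac{Z_1}{Z_\eta}\prod_{k<M}\|P_ke^{-sU}\|_\infty
  \le\frac{C\eta^{(d-\alpha)/2}}{Z_\eta}.
\]
On a ball of radius $\sqrt\eta$ around a point of $S$ we have $U\le C\eta$. Hence
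$Z_\eta\ge\eta^{d/2}/C$, and $A^2\le C\eta^{-\alpha}$.

\step{3}{Choice of $C_N$ and $C_T$}
By Steps 1 and 2, $A^2C_r^2\le C\eta^{-\alpha}$. So for large enough constants $C_N$
and $C_T$, with the stated dependence, \eqref{e:MNT} implies
\[
  T\ge\Bigl(\frac{4AC_rC_0}\delta\Bigr)^2
  \qquad\text{and}\qquad
  N\ge\frac{500A^2C_r^2M}{\delta^2}\log\frac2\theta .
\]
The first inequality and Lemma~\ref{l:first} give~\eqref{e:bias}. By the second
inequality and Lemma~\ref{l:particle}, the event in~\eqref{e:error} fails with
probability at most $3(\theta/2)^2\le\theta$.
\end{proof}

\section{Error estimate for the particle system (Lemma~\ref{l:particle})}
\label{s:particle}

We multiply the empirical measure by the product of the earlier average weights.
This cancels the denominators produced by resampling, and the error becomes a sum
of martingale differences.

\begin{proof}[Proof of Lemma~\ref{l:particle}]
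Put $g_k=r_k/\|P_kr_k\|_\infty$ for $k<M$, so that
\begin{equation}\label{e:g}
  0<g_k\le C_r\qquad\text{and}\qquad P_kg_k\le1 .
\end{equation}
Let $\mu_k=\frac1N\sum_i\delta_{x_k^i}$. Let $\F_k$ be generated by the points
$x_j^i$ with $j\le k$, and let $\F_0$ be trivial. Given $\F_{k-1}$, the points
$x_k^1,\dots,x_k^N$ are independent, and for bounded $\phi$,
\begin{equation}\label{e:mean}
  \begin{aligned}
  \E\mu_1(\phi)&=\frac1N\sum_{i=1}^NP_1\phi(y_1^i),\\
  \E(\mu_k(\phi)\mid\F_{k-1})
  &=\frac{\mu_{k-1}(g_{k-1}P_k\phi)}{\mu_{k-1}(g_{k-1})}\qquad(k\ge2).
  \end{aligned}
\end{equation}
Write $D_k(\phi)=\mu_k(\phi)-\E(\mu_k(\phi)\mid\F_{k-1})$.

Suppose $\phi_1,\dots,\phi_M$ are bounded functions and $a_k$ are
$\F_{k-1}$-measurable random variables with $|a_k|\,\|\phi_k\|_\infty\le b$.
Hoeffding's lemma~\cite{Hoe63} says that
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2b^2/2}$ when $|X|\le b$. Applied to each of
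the $N$ particles, it gives
$\E(e^{\lambda a_kD_k(\phi_k)}\mid\F_{k-1})\le e^{\lambda^2b^2/(2N)}$. For $t>0$,
Doob's maximal inequality with $\lambda=Nt/(Mb^2)$ then yields the Azuma--Hoeffding
bound
\begin{equation}\label{e:azuma}
  \Prob\Bigl(\max_{n\le M}\sum_{k=1}^na_kD_k(\phi_k)\ge t\Bigr)
  \le\exp\Bigl(-\frac{Nt^2}{2Mb^2}\Bigr).
\end{equation}
We apply it twice.

\step{1}{The accumulated weight}
Let $w_k=\prod_{j<k}\mu_j(g_j)$, which is positive and $\F_{k-1}$-measurable.
By~\eqref{e:mean}, the conditional mean of $\mu_j(g_j)$ is an average of values of
$P_jg_j$, so it is at most $1$. Hence $\log\mu_j(g_j)\le\mu_j(g_j)-1\le D_j(g_j)$.
Summing over $j<k$ and using~\eqref{e:azuma} with $t=1$ and $b=C_r$, we get
\begin{equation}\label{e:w}
  \Prob\Bigl(\max_{k\le M}w_k>e\Bigr)\le\exp\Bigl(-\frac N{2C_r^2M}\Bigr).
\end{equation}

\step{2}{The error}
We may assume $\|h\|_\osc=1$. Define
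\[
  f_M=h-\pi_\eta(h)-\delta,\qquad f_k=g_k\,P_{k+1}f_{k+1}\quad(k<M).
\]
Since $|f_M|\le2$, downward induction using~\eqref{e:g} shows that $|P_kf_k|\le2$
and $|f_k|\le2C_r$ for all $k$. Since $P_{k+1}$ preserves $\pi_{\eta_{k+1}}$, we
have $\pi_{\eta_k}(f_k)=\pi_{\eta_{k+1}}(f_{k+1})/\|P_kr_k\|_\infty$. Thus
$\pi_1(f_1)=-\delta/A$, and \eqref{e:bias} gives $\E\mu_1(f_1)\le-\delta/(2A)$.

By~\eqref{e:mean}, $w_kD_k(f_k)=w_k\mu_k(f_k)-w_{k-1}\mu_{k-1}(f_{k-1})$ for
$k\ge2$. As $w_1=1$, the sum telescopes:
\[
  \sum_{k=1}^Mw_kD_k(f_k)=w_M\mu_M(f_M)-\E\mu_1(f_1)
  \ge w_M\bigl(\mu_M(h)-\pi_\eta(h)-\delta\bigr)+\frac\delta{2A}.
\]
So on the event where $\mu_M(h)-\pi_\eta(h)\ge\delta$ and $\max_kw_k\le e$, we have
\[
  \sum_{k=1}^M\min\{w_k,e\}\,D_k(f_k)\ge\frac\delta{2A}.
\]
By~\eqref{e:azuma} with $b=2eC_r$, this has probability at most
$\exp(-N\delta^2/(32e^2A^2C_r^2M))$. The same holds with $-h$ in place of $h$.
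Adding these two bounds to~\eqref{e:w}, and using $32e^2<250$ and $\delta\le1\le A$,
proves the lemma.
\end{proof}

\section{The expected weight at low temperature (Lemma~\ref{l:weight})}
\label{s:weight}

To treat all starting points at once, we apply Gr\"onwall's inequality backwards in
time. A path that ends with energy $O(\eps)$ must have spent the whole time interval
within $O(\sqrt\eps)$ of a global minimum, and there the equation is almost linear.

\begin{proof}[Proof of Lemma~\ref{l:weight}]
Since $S$ is finite, we can fix $\tau>0$ such that $\tr e^{-2\tau\Hess U(p)}<\alpha$
for all $p\in S$. Let $V=U/(1+2\nu U)$. For $s\in[0,2\nu]$ we have
$e^{-sU}\le1/(1+sU)\le1-sV$. Also, $\|P_{\eps,t}e^{-sU}\|_\infty$ is nonincreasing
in $t$. It is therefore enough to show that $P_{\eps,\tau}V\ge(d-\alpha)\eps/2$ on
all of $\R^d$ when $\eps$ is small.

If this fails, there are $\eps_n\to0$ and $x_n\in\R^d$ with
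\begin{equation}\label{e:contra}
  P_{\eps_n,\tau}V(x_n)<\frac{d-\alpha}2\,\eps_n .
\end{equation}
After passing to a subsequence, one point of $S$ is a nearest point of $S$ to every
$x_n$. Translate it to the origin and put $H=\Hess U(0)$. After passing to a further
subsequence, $z_n=x_n/\sqrt{\eps_n}$ either converges to some $z\in\R^d$, or
satisfies $|z_n|\to\infty$. In the second case set $z=0$. Using a single Brownian
motion, define $Y^n$ and $\xi$ by
\[
  Y_t^n=x_n-\int_0^t\nabla U(Y_u^n)\,du+\sqrt{2\eps_n}\,W_t,\qquad
  \xi_t=z-\int_0^tH\xi_u\,du+\sqrt2\,W_t .
\]
We claim that, almost surely,
\begin{equation}\label{e:pathwise}
  \liminf_{n\to\infty}\frac{V(Y_\tau^n)}{\eps_n}\ge\frac12\,\xi_\tau\cdot H\xi_\tau .
\end{equation}
The vector $\xi_\tau$ is Gaussian with covariance $H^{-1}(I-e^{-2\tau H})$. So
\eqref{e:pathwise} and Fatou's lemma give
\[
  \liminf_{n\to\infty}\frac{P_{\eps_n,\tau}V(x_n)}{\eps_n}
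  \ge\frac12\E(\xi_\tau\cdot H\xi_\tau)
  \ge\frac12\tr(I-e^{-2\tau H})>\frac{d-\alpha}2,
\]
which contradicts~\eqref{e:contra}.

To prove~\eqref{e:pathwise}, fix a path of $W$. We may assume that the lower limit
is finite, and we restrict to a subsequence that converges to it. From here on,
subsequences and implied constants may depend on the path.

\step{1}{Localization}
We have $V(Y_\tau^n)=O(\eps_n)$, hence $U(Y_\tau^n)=O(\eps_n)$.
By~\eqref{e:quadratic}, along a further subsequence there is $p\in S$ with
$|Y_\tau^n-p|=O(\sqrt{\eps_n})$. Put
\[
  b_n=|Y_\tau^n-p|+\sqrt{2\eps_n}\max_{u\le\tau}|W_\tau-W_u|=O(\sqrt{\eps_n}),
\]
and choose $L$ with $|\nabla U(y)|\le L|y-p|$ for $|y-p|\le1$. For every $t$ such
that $|Y^n-p|\le1$ on $[t,\tau]$, the equation gives
\[
  |Y_t^n-p|\le b_n+L\int_t^\tau|Y_u^n-p|\,du ,
\]
so $|Y_t^n-p|\le e^{L\tau}b_n$ for all such $t$ by Gr\"onwall's inequality. For large
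$n$ this bound is less than $1$, and by continuity it then holds on all of
$[0,\tau]$. At $t=0$ it gives $|x_n|\le|x_n-p|=O(\sqrt{\eps_n})$. Hence $p=0$, and
$z_n$ is bounded along our subsequence. In particular we are in the case $z_n\to z$.

\step{2}{Linearization}
By Step 1, the paths $\xi^n=Y^n/\sqrt{\eps_n}$ are uniformly bounded on $[0,\tau]$.
Since $\nabla U(y)=Hy+o(|y|)$ as $y\to0$, and $z_n\to z$, we have
\[
  \xi_t^n-\xi_t=-\int_0^tH(\xi_u^n-\xi_u)\,du+o(1)
\]
uniformly for $t\in[0,\tau]$. By Gr\"onwall's inequality, $\xi_\tau^n\to\xi_\tau$.
Finally $V(y)=\frac12y\cdot Hy+o(|y|^2)$, so
$V(Y_\tau^n)/\eps_n\to\frac12\xi_\tau\cdot H\xi_\tau$. This
proves~\eqref{e:pathwise}.
\end{proof}

\section{Mixing at the first level (Lemma~\ref{l:first})}\label{s:first}

In~\cite{Han25}, a spectral gap at the initial temperature is quoted as a known
fact. A reader who grants it needs only Step~3 below (see Remark~\ref{r:gap}). To
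rely on Assumption~\ref{a:U} alone, we prove a weaker Poincar\'e inequality, which
is enough.

We use the parabolic Harnack inequality~\cite{AS67} in the following form. Let $b$
be a locally bounded vector field on $\R^d$, and let $K$ be a closed ball. There is
$C=C(b,K)$ such that every nonnegative classical solution of
$\partial_tv=\Delta v+b\cdot\nabla v$ on $(0,\infty)\times\R^d$ satisfies
$\sup_Kv(1,\cdot)\le C\inf_Kv(2,\cdot)$.

\begin{proof}[Proof of Lemma~\ref{l:first}]
Write $\pi=\pi_1$.

\step{1}{Variation of $U$ on unit balls}
Since $|\Delta U|\le c$, the mean value inequalities show that the average of $U$
over $B(x,\rho)$ differs from $U(x)$ by at most $c\rho^2$. If $|x-y|\le1$, then
$B(y,\rho)\subset B(x,\rho+1)$. As $U\ge0$, it follows that
\[
  U(y)\le(1+1/\rho)^d\bigl(U(x)+c(\rho+1)^2\bigr)+c\rho^2 .
\]
Fixing $\rho$ large, we obtain
\begin{equation}\label{e:unit}
  U(y)\le\tfrac32U(x)+C\qquad\text{whenever }|x-y|\le1 .
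\end{equation}

\step{2}{A weak Poincar\'e inequality}
We show that every bounded $u\in C^1(\R^d)$ satisfies
\begin{equation}\label{e:poincare}
  \|u-\pi(u)\|_{L^1(\pi)}\le CG,\qquad\text{where }G=\|\nabla u\|_{L^2(\pi)} .
\end{equation}
Let $\bar u(x)$ be the average of $u$ over $B(x,1)$. By the Cauchy--Schwarz
inequality and~\eqref{e:unit},
\[
  |\nabla\bar u(x)|\le CG\Bigl(\int_{B(x,1)}e^{U}\,dy\Bigr)^{1/2}
  \le CG\,e^{3U(x)/4}.
\]
Integrating along the path in~\eqref{e:path} gives
$|\bar u(x)-\bar u(0)|\le CG(1+U(x))e^{3U(x)/4}$, and so
$\|\bar u-\bar u(0)\|_{L^1(\pi)}\le CG$. Next, using~\eqref{e:unit} and then the
Cauchy--Schwarz inequality,
\begin{align*}
  \|u-\bar u\|_{L^1(\pi)}
  &\le C\int_{B(0,1)}\int_0^1\int_{\R^d}|\nabla u(x+tz)|\,e^{-U(x)}\,dx\,dt\,dz\\
  &\le C\int_{\R^d}|\nabla u|\,e^{-2U/3}\,dy
  \le CG\Bigl(\int_{\R^d}e^{-U/3}\,dy\Bigr)^{1/2}.
\end{align*}
Thus $\|u-\bar u(0)\|_{L^1(\pi)}\le CG$. This also bounds $|\pi(u)-\bar u(0)|$, and
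\eqref{e:poincare} follows.

\step{3}{The pointwise bound}
Let $u=P_{1,t-1}f$ and $\phi=|u-\pi(f)|$. By the spectral theorem, and since
$t\ge2$,
\[
  \|\nabla u\|_{L^2(\pi)}^2
  \le\sup_{\lambda\ge0}\lambda e^{-2\lambda(t-1)}\,\|f\|_{L^2(\pi)}^2
  \le\frac{\|f\|_\infty^2}t .
\]
As $\pi(u)=\pi(f)$, \eqref{e:poincare} gives $\pi(\phi)\le C\|f\|_\infty/\sqrt t$.
Let $K$ be a closed ball of positive radius containing $\{U\le C_\ini\}$. For
$y\in K$, the Harnack inequality and the invariance of $\pi$ give
\[
  |P_{1,t}f(y)-\pi(f)|\le P_{1,1}\phi(y)\le C\inf_KP_{1,2}\phi
  \le\frac{C\,\pi(P_{1,2}\phi)}{\pi(K)}=\frac{C\,\pi(\phi)}{\pi(K)},
\]
which proves the lemma.
\end{proof}

\begin{remark}\label{r:gap}
If the generator at the initial temperature has a spectral gap $\lambda>0$, then
$\pi(\phi)\le e^{-\lambda(t-1)}\|f\|_\infty$ in Step~3, and Lemma~\ref{l:first} holds
with an exponential rate. In that case \eqref{e:bias}, and hence
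Theorem~\ref{t:main}, only requires $T\ge C_T\log(2\eta_1/(\eta\delta))$.
\end{remark}

\begin{thebibliography}{DMM00}

\bibitem[AIJ$^+$26]{AIJ26}
A.~Agarwal, G.~Iyer, A.~Jameson, S.~Son and W.~Wimmer.
Convergence of Langevin AIS for multimodal distributions.
arXiv:2604.17526, 2026.

\bibitem[AS67]{AS67}
D.~G. Aronson and J.~Serrin.
Local behavior of solutions of quasilinear parabolic equations.
\emph{Arch. Rational Mech. Anal.}, 25:81--122, 1967.

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem[DM04]{DM04}
P.~Del~Moral.
\emph{Feynman--Kac Formulae}.
Springer, 2004.

\bibitem[DMM00]{DMM00}
P.~Del~Moral and L.~Miclo.
Branching and interacting particle systems approximations of Feynman--Kac formulae
with applications to non-linear filtering.
In \emph{S\'eminaire de Probabilit\'es XXXIV}, Lecture Notes in Math. 1729,
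pages 1--145. Springer, 2000.

\bibitem[FW12]{FW12}
M.~I. Freidlin and A.~D. Wentzell.
\emph{Random Perturbations of Dynamical Systems}.
Springer, third edition, 2012.

\bibitem[GDM17]{GDM17}
F.~Giraud and P.~Del~Moral.
Nonasymptotic analysis of adaptive and annealed Feynman--Kac particle models.
\emph{Bernoulli}, 23, 2017. arXiv:1209.5654.

\bibitem[Han25]{Han25}
R.~Han.
Convergence of a Sequential Monte Carlo algorithm towards multimodal distributions
on $\R^d$. arXiv:2511.22564, 2025.

\bibitem[HIS25]{HIS25}
R.~Han, G.~Iyer and D.~Slep\v{c}ev.
Time-complexity of sampling from a multimodal distribution using sequential Monte
Carlo. arXiv:2508.02763, 2025.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[HKS89]{HKS89}
R.~A. Holley, S.~Kusuoka and D.~W. Stroock.
Asymptotics of the spectral gap with applications to the theory of simulated
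annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.

\bibitem[LSG24]{LSG24}
H.~Lee and M.~Santana-Gijzen.
Convergence bounds for sequential Monte Carlo on multimodal distributions using soft
decomposition. arXiv:2405.19553, 2024.

\bibitem[MMS23]{MMS23}
J.~Marion, J.~Mathews and S.~C. Schmidler.
Finite sample complexity of sequential Monte Carlo estimators.
\emph{Ann. Statist.}, 51, 2023. arXiv:1803.09365.

\bibitem[MS24]{MS24}
J.~Mathews and S.~C. Schmidler.
Finite sample complexity of sequential Monte Carlo estimators on multimodal target
distributions. \emph{Ann. Appl. Probab.}, 34:1199--1223, 2024.

\bibitem[PJT19]{PJT19}
D.~Paulin, A.~Jasra and A.~Thiery.
Error bounds for sequential Monte Carlo samplers for multimodal distributions.
\emph{Bernoulli}, 25, 2019. arXiv:1509.08775.

\bibitem[Roy07]{Roy07}
G.~Royer.
\emph{An Initiation to Logarithmic Sobolev Inequalities}.
SMF/AMS Texts and Monographs 14. American Mathematical Society, 2007.

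\bibitem[Sch12a]{Sch12a}
N.~Schweizer.
Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac
propagators. arXiv:1204.2382, 2012.

\bibitem[Sch12b]{Sch12b}
N.~Schweizer.
Non-asymptotic error bounds for sequential MCMC methods in multimodal settings.
arXiv:1205.6733, 2012.

\bibitem[Son26]{Son26}
S.~Son.
Rapid convergence of Langevin AIS for multimodal distributions on $\R^d$.
arXiv:2610.24567, 2026.

\end{thebibliography}

\end{document}
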